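\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\title{The Worst-Case Error of Sequential Markov Chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case expected total variation error of sequential Markov chain Monte Carlo (SMCMC) up to universal constants. The result holds for every random sequence of positive target densities on a continuous space and every schedule of contraction rates. The bound of Yang and Dunson adds up the distances between consecutive posteriors. We show that when the kernels do not use future data, only the predictable part of these changes has to be added up. The remainder contributes a distance between two product measures. This gives a necessary and sufficient condition for convergence, and reduces the dependence on the mixing time in Bayesian models from linear to square root. We also give upper bounds for growing parameter spaces and for kernels that only have a spectral gap.
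\end{abstract}

\section{Introduction}
When observations arrive one at a time, Bayesian inference produces a sequence of posteriors $\pi_0,\pi_1,\ldots$, and a draw from $\pi_{t-1}$ is a natural starting point for sampling $\pi_t$. Sequential Monte Carlo exploits this by reweighting and resampling \citep{Ch,DDJ}. The sequential Markov chain Monte Carlo (SMCMC) algorithm of \citet{YD} uses no weights. On receiving the $t$th observation, it moves the current state with a Markov kernel $Q_t$ that preserves $\pi_t$. Its accuracy depends on how the mixing of the kernels compares with the movement of the posterior.

The main theorem of \citet[Theorem 3.6]{YD} makes this comparison quantitative. If each $Q_t$ contracts total variation by a factor $1-\gamma$ and consecutive posteriors are at distance $\alpha$, its bound has order $\alpha/\gamma$. In a regular parametric model $\alpha$ has order $n^{-1/2}$ at time $n$, so the bound vanishes only if $\sqrt n\gamma\to\infty$. In their closing discussion, Yang and Dunson suggest saving computation by letting $\gamma$ decrease with time. This raises the question of how fast it may decrease.

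Related tracking bounds also charge each change separately. Adiabatic theorems \citep{BKN,Wa} control the error through the increments of the kernels. \citet{Co} sum the increments of the targets in a weighted $L_2$ norm, discounted by spectral gaps. For Langevin dynamics, \citet{XZZ} charge each update a R\'enyi divergence of order about $1/\gamma$, which for small Gaussian shifts leads again to $\alpha/\gamma$. \citet{NR} and \citet{LMV} construct particular online samplers for log-concave targets.

In adaptive filtering it is well known that a parameter following a random walk is easier to track than one with a steady trend \citep{GXM,VRS}. The usual explanation is the orthogonality of martingale increments in a Hilbert space. Posteriors form a martingale when the data come from the prior predictive distribution, so a similar gain is plausible for SMCMC. However, total variation has no such orthogonality. Moreover, each past increment of the posterior is transformed by later kernels, which themselves depend on that increment.

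In this paper, we find the largest expected error of SMCMC over all kernels that have given contraction rates and do not use future data. Theorem \ref{thm:main} gives upper and lower bounds that match, up to universal constants, for each target process separately. It recovers the bound of Yang and Dunson up to a constant and yields a necessary and sufficient condition for convergence. In the $d$-dimensional Gaussian location model the error has order $\sqrt{d/(n\gamma)}$, so the right condition is $n\gamma\to\infty$. The key step is a decoupling inequality for products of adapted Markov kernels. It is an analogue of the inequality of \citet{Da} and of the decoupling inequalities for martingales described by \citet{PG}.

Section 2 sets up the problem and defines the quantity that governs the error. Section 3 proves the main theorem and extends the upper bound to growing dimension and to kernels with a spectral gap. Section 4 works out the Gaussian model, and Section 5 discusses limitations.

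\section{Sequential MCMC with random targets}

\subsection{Notation and assumptions}
Let $(\X,\mathcal B)$ be a standard Borel space with a reference probability measure $\nu$, and let the $\sigma$-field $\F_t$ represent the data up to time $t$. The target $\pi_t$ has an $\F_t\otimes\mathcal B$-measurable density with respect to $\nu$, which we also write as $\pi_t$. A sequence of Markov kernels is \emph{online} if $Q_t(x,A)$ is $\F_t\otimes\mathcal B$-measurable for each $A$ and $\pi_tQ_t=\pi_t$. In SMCMC, $Q_t=T_t^{m_t}$ consists of $m_t$ steps of an MCMC kernel $T_t$. Given the data, the state at time $n$ has law
\[
\mu_n=\pi_0Q_1\cdots Q_n .
\]
Expectations $\E$ and norms $\|\cdot\|_{L_p}$ refer to the data, which need not come from the model.

We write $\|p-q\|=\sup_A|p(A)-q(A)|$, which is half the $L_1$ distance. The squared Hellinger distance is $H^2(p,q)=1-\int\sqrt{pq}$, and $K(p,q)$ is the Kullback--Leibler divergence. We use the standard inequalities
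\[
H^2\le\|p-q\|\le\sqrt2H,\qquad H^2\le K/2,\qquad \|p-q\|^2\le K/2 .
\]
The letters $c$ and $C$ denote positive universal constants, and $C_p$ depends only on $p$.

\subsection{The contraction rates $\epsilon_t$}
The Dobrushin coefficient $\delta(Q)=\sup_{x,y}\|Q(x,\cdot)-Q(y,\cdot)\|$ is submultiplicative and satisfies $\|pQ-qQ\|\le\delta(Q)\|p-q\|$. Fix numbers $\epsilon_t\in[0,1]$. Our object is the worst-case error
\[
W_n=\sup\big\{\E\|\mu_n-\pi_n\| : (Q_t)\text{ is online and }\delta(Q_t)\le\epsilon_t\text{ for all }t\big\}.
\]
For a given $n$, put $w_0=0$ and $w_s=\prod_{u=s}^n\epsilon_u$ for $1\le s\le n$. Let $\alpha_s=\|\pi_s-\pi_{s-1}\|$. The bound in Theorem 3.6 of \citet{YD} is
\begin{equation}\label{eq:YD}
L_n=\sum_{s=1}^nw_s\alpha_s\prod_{u=s+1}^n(1-\alpha_u)
=\sum_{r=0}^{n-1}(w_{r+1}-w_r)\Big\{1-\prod_{s=r+1}^n(1-\alpha_s)\Big\}.
\end{equation}
The term in braces is within a factor of two of $1\wedge\sum_{s=r+1}^n\alpha_s$.

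One hypothesis there needs a correction. That paper assumes $\sup_x\|T_t(x,\cdot)-\pi_t\|\le\rho_t$ and takes $\epsilon_t=\rho_t^{m_t}$, using its Lemma 3.2. Consider the uniform target on $(0,1)$ and the kernel that redraws the state uniformly within its current half of the interval. This kernel has $\rho=1/2$ but never mixes. We therefore state the hypothesis through $\delta$, which gives the contraction used in their argument. One may take $\epsilon_t=1\wedge(2\rho_t)^{m_t}$ in general, or $\epsilon_t=\rho_t^{m_t}$ under a minorization condition with constant $1-\rho_t$.

\subsection{The movement of $\pi_t$}
Let $\bar\pi_t=\E[\pi_t|\F_{t-1}]$ be the forecast of the next target. Formally, its density is the conditional expectation of $\pi_t$ given $\F_{t-1}\otimes\mathcal B$ under $\mathbb P\otimes\nu$. Almost surely it is a probability density and $\pi_t\ll\bar\pi_t$. Define the predictable drift and the Hellinger increment by
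\[
a_t=\|\bar\pi_t-\pi_{t-1}\|,\qquad h_t=H(\pi_t,\pi_{t-1}).
\]
For a window of times $r<s\le n$, let
\[
\Pi_{r,n}=\|\pi_r\otimes\cdots\otimes\pi_{n-1}-\pi_{r+1}\otimes\cdots\otimes\pi_n\|,\qquad
A_{r,n}=\sum_{s=r+1}^na_s ,
\]
and $\Delta_{r,n}=\Pi_{r,n}+(1\wedge A_{r,n})$. These quantities increase when the window is enlarged. We will show that the error is governed by
\begin{equation}\label{eq:B}
B_n=\sum_{r=0}^{n-1}(w_{r+1}-w_r)\,\E\Delta_{r,n}.
\end{equation}

We always have $B_n\le7\,\E L_n$. Indeed, coupling each coordinate gives $\Pi_{r,n}\le1-\prod_s(1-\alpha_s)$. For the drift, let $\tau$ be the first time at which the sum of the $\alpha_s$ in the window reaches one, with $\tau=n$ if there is none. Since $a_s\le\E[\alpha_s|\F_{s-1}]$,
\[
\E(1\wedge A_{r,n})\le\E\sum_{s=r+1}^\tau\alpha_s+\mathbb P\Big(\sum_{s=r+1}^n\alpha_s\ge1\Big)\le3\,\E\Big(1\wedge\sum_{s=r+1}^n\alpha_s\Big).
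\]

To see why $B_n$ can be much smaller than $\E L_n$, put $S_{r,n}=\sum_{s=r+1}^n(h_s^2+a_s)$. The squared Hellinger distance between the two products is $1-\prod_s(1-h_s^2)$, which lies between $\frac12(1\wedge\sum_sh_s^2)$ and $\sum_sh_s^2$. Hence
\begin{equation}\label{eq:S}
\tfrac12(1\wedge S_{r,n})\le\Delta_{r,n}\le2\wedge\sqrt{3S_{r,n}},
\end{equation}
and Jensen's inequality gives
\begin{equation}\label{eq:sqrt}
B_n\le\Big\{3\sum_{s=1}^nw_s\,\E(h_s^2+a_s)\Big\}^{1/2}.
\end{equation}

\section{Convergence results}
We begin with upper and lower bounds on a single window, for kernels that need not contract. We then combine the windows to obtain the main theorem.

\subsection{Markov chains without contraction}
For $\lambda>0$ let $\phi_\lambda(x)=|x|\wedge(x^2/\lambda)$, and let $\phi_0(x)=|x|$. For $\lambda\ge0$ we smooth the total variation distance by setting
\[
\Phi_\lambda(\mu,\pi)=\int_0^1\{(1-\lambda u)\pi-\mu\}_+(\X)\,du ,
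\]
where $\{\cdot\}_+$ is the positive part of a signed measure. The integrands are a dual form of the potential of \citet{LS}.

\begin{lemma}\label{le:pot}
Let $\mu,\pi,\pi'$ be probability measures and $Q$ a Markov kernel.
\begin{enumerate}
\item $\Phi_\lambda(\mu,\pi)$ is nonincreasing in $\lambda$, and $\|\mu-\pi\|\le\Phi_\lambda(\mu,\pi)+\lambda/2$.
\item $\Phi_\lambda(\mu Q,\pi Q)\le\Phi_\lambda(\mu,\pi)$ and $\Phi_\lambda(\mu,\pi')\le\Phi_\lambda(\mu,\pi)+\|\pi'-\pi\|$.
\item There is a function $g:\X\to[0,1]$, determined by $(\lambda,\mu,\pi)$, such that whenever $\pi'=(1+D)\pi$,
\[
\Phi_\lambda(\mu,\pi')\le\Phi_\lambda(\mu,\pi)+\int gD\,d\pi+\int\phi_\lambda(D)\,d\pi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The mass of the positive part of a signed measure is monotone, subadditive and not increased by a Markov kernel. The integrand vanishes when $1-\lambda u\le0$. These facts give the first two parts.

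For the third, let $f$ be the density of the part of $\mu$ that is absolutely continuous with respect to $\pi$. For real $x$ and $y$,
\[
(x+y)_+\le x_++y1\{x>0\}+(|y|-|x|)_+ .
\]
Write $z=1-\lambda u$. For $0<z\le1$, taking $x=z-f$ and $y=zD$ gives
\[
\{z(1+D)-f\}_+\le(z-f)_++zD1\{z>f\}+(|D|-|z-f|)_+ .
\]
This also holds for $z\le0$. The integral of the last term over $u\in[0,1]$ is at most $|D|$. For $\lambda>0$ it is also at most the integral over the whole line, which is $D^2/\lambda$. Integrating in $u$ and against $\pi$ proves the claim with $g=\int_0^1z1\{z>f\}\,du$.
\end{proof}

The next lemma relates $\phi_\lambda$ to product measures. The total variation distance between products has been characterized up to constants by \citet{AKVZ}, and for Bernoulli factors also by \citet{Sm}. We need only a lower bound of this type, and give a direct proof in the form that we use.

\begin{lemma}\label{le:prod}
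Let $P_s$ and $P_s'=(1+D_s)P_s$, $1\le s\le k$, be probability measures, and let $0<\lambda\le1$. If $\sum_s\int\phi_\lambda(D_s)\,dP_s\ge\lambda$, then $\|\bigotimes_sP_s'-\bigotimes_sP_s\|>\lambda/13$.
\end{lemma}

\begin{proof}
Let $g_s=\kappa\,\mathrm{sign}(D_s)\{1\wedge(|D_s|/\lambda)\}$, so that $g_sD_s=\kappa\phi_\lambda(D_s)\ge0$. Put $b_s=\int g_sD_s\,dP_s=P_s'g_s-P_sg_s$, and choose $\kappa\in(0,1]$ so that $\sum_sb_s=\lambda$. Since $|g_s|\le1\wedge(|D_s|/\lambda)$,
\begin{equation}\label{eq:var}
P_sg_s^2\le b_s/\lambda,\qquad P_s'g_s^2\le b_s/\lambda+b_s\le2b_s/\lambda .
\end{equation}
Consider the test function $\sin[\frac14\sum_s\{g_s(x_s)-P_sg_s\}]$, and replace $P_s$ by $P_s'$ one factor at a time. Because $\int D_s\,dP_s=0$, the $s$th replacement changes its expectation by
\begin{equation}\label{eq:swap}
\int\{G_s(g_s)-G_s(0)\}D_s\,dP_s,\qquad G_s(z)=E\sin\{(U_s+z)/4\}.
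\end{equation}
Here $U_s=\sum_{j\ne s}g_j(X_j)-\sum_jP_jg_j$, where the $X_j$ are independent with law $P_j'$ for $j<s$ and $P_j$ for $j>s$.

We have $|EU_s|=|\sum_{j<s}b_j-P_sg_s|\le2$, and $\mathrm{var}(U_s)\le2$ by \eqref{eq:var}. Thus $E(U_s+z)^2\le11$ for $|z|\le1$. From $\cos x\ge1-x^2/2$ we get $G_s'(z)\ge\frac14(1-\frac{11}{32})=\frac{21}{128}$ on $[-1,1]$. As $g_sD_s\ge0$, the integral in \eqref{eq:swap} is at least $\frac{21}{128}b_s$. The test function takes values in $[-1,1]$, so the distance between the products is at least $21\lambda/256>\lambda/13$.
\end{proof}

We can now prove the decoupling inequality. The smoothing level will be set equal to the second-order cost incurred so far. This tuning rule is borrowed from the AdaHedge algorithm of \citet{REGK}. The general link between online learning and martingale inequalities is developed by \citet{RS}.

\begin{lemma}\label{le:up}
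For any online kernels, the error $e=\|\pi_rQ_{r+1}\cdots Q_n-\pi_n\|$ satisfies
\[
\E e\le270\,\E\Delta_{r,n},\qquad \|e\|_{L_p}\le C_p\|\Delta_{r,n}\|_{L_p}\quad(1\le p<\infty).
\]
\end{lemma}

\begin{proof}
In this proof let $\mu_s=\pi_rQ_{r+1}\cdots Q_s$. Write $\pi_s=(1+D_s)\bar\pi_s$ and $b_s(\lambda)=\int\phi_\lambda(D_s)\,d\bar\pi_s$, so that $b_s(\lambda)\le2$. Define
\[
\lambda_r=0,\qquad\lambda_s=\lambda_{s-1}+b_s(\lambda_{s-1}),\qquad V_s=A_{r,s}+\tfrac32\lambda_s .
\]

We first bound the error by $V$ and a martingale. By Lemma \ref{le:pot} and $\pi_sQ_s=\pi_s$,
\begin{equation}\label{eq:step}
\begin{aligned}
\Phi_{\lambda_s}(\mu_s,\pi_s)&\le\Phi_{\lambda_{s-1}}(\mu_{s-1},\pi_s)\\
&\le\Phi_{\lambda_{s-1}}(\mu_{s-1},\bar\pi_s)+X_s+b_s(\lambda_{s-1})\\
&\le\Phi_{\lambda_{s-1}}(\mu_{s-1},\pi_{s-1})+a_s+X_s+\lambda_s-\lambda_{s-1},
\end{aligned}
\end{equation}
where $X_s=\int g_s\,d(\pi_s-\bar\pi_s)$ and $g_s$ is determined by $(\lambda_{s-1},\mu_{s-1},\bar\pi_s)$. Radon--Nikodym derivatives on a standard Borel space have jointly measurable versions, so $g_s$ can be taken $\F_{s-1}\otimes\mathcal B$-measurable. Hence $M_t=\sum_{s=r+1}^tX_s$ is a martingale. Summing \eqref{eq:step} and using part 1 of Lemma \ref{le:pot} gives
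\[
\|\mu_t-\pi_t\|\le V_t+M_t\qquad(r\le t\le n).
\]
Let $\tau=n\wedge\min\{t:V_t\ge1\}$. The increments of $V$ are at most $4$, so $V_\tau\le5(1\wedge V_n)$. Since $e\le1$, and $\tau=n$ when $V_n<1$,
\begin{equation}\label{eq:path}
e\le\|\mu_\tau-\pi_\tau\|+1\{V_n\ge1\}\le6(1\wedge V_n)+M_\tau .
\end{equation}

Next we compare $V_n$ with $\Delta_{r,n}$. We claim that for every $\lambda>0$,
\begin{equation}\label{eq:ada}
\lambda_n\le\tfrac54\lambda+\sum_{s=r+1}^nb_s(\lambda).
\end{equation}
Let $j$ be the last index with $\lambda_j\le\lambda$. We may suppose $j<n$. The inequality $|x|\le\lambda/4+\phi_\lambda(x)$ bounds the increment at time $j+1$ by $\lambda/4+b_{j+1}(\lambda)$. The increment at each later time $s$ is at most $b_s(\lambda)$, since $b_s$ is nonincreasing. This proves \eqref{eq:ada}.

Let $\bar\Pi=\|\bigotimes_s\pi_s-\bigotimes_s\bar\pi_s\|$, with products over $r<s\le n$. The triangle inequality gives $\bar\Pi\le\Delta_{r,n}$. If $13\bar\Pi<\lambda\le1$, then $\sum_sb_s(\lambda)<\lambda$ by Lemma \ref{le:prod}, and so $\lambda_n\le9\lambda/4$. Letting $\lambda$ decrease to $13\bar\Pi$ gives $1\wedge\frac32\lambda_n\le44\bar\Pi$, which is also true when $13\bar\Pi\ge1$. Therefore
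\begin{equation}\label{eq:V}
1\wedge V_n\le45\Delta_{r,n}.
\end{equation}
As $\E M_\tau=0$, the first assertion follows from \eqref{eq:path} and \eqref{eq:V}.

For the second, put $x=\int|D_s|\,d\bar\pi_s$ and $b=b_s(\lambda_{s-1})$. Since $D^2/(\lambda+|D|)\le\phi_\lambda(D)$, the Cauchy--Schwarz inequality gives $x^2\le b(\lambda_{s-1}+x)$. Using $bx\le(b^2+x^2)/2$, we obtain
\[
X_s^2\le x^2\le2b\lambda_{s-1}+b^2=\lambda_s^2-\lambda_{s-1}^2 .
\]
Thus $(\sum_{s\le\tau}X_s^2)^{1/2}\le\lambda_\tau\le5(1\wedge V_n)$. The Burkholder--Davis--Gundy inequality $\|M_\tau\|_{L_p}\le C_p\|(\sum_{s\le\tau}X_s^2)^{1/2}\|_{L_p}$, together with \eqref{eq:path} and \eqref{eq:V}, completes the proof.
\end{proof}

For the converse we build kernels that keep as much of their error as possible. It is convenient to give them some auxiliary uniform variables, which Lemma \ref{le:aux} will remove. The lower bounds use the following condition.
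\begin{quote}
(P) The measure $\nu$ has no atoms and every density $\pi_t$ is strictly positive.
\end{quote}
This holds, with a suitable $\nu$, for positive Lebesgue densities on an open subset of $\mathbb R^d$.

\begin{lemma}\label{le:low}
Assume (P), and let $\pi_t'$ be the product of $\pi_t$ and the uniform law on $(0,1)^n$. For each $r<n$ there are kernels $K^{(r)}_{r+1},\ldots,K^{(r)}_n$, online for $(\pi_t')$, such that
\[
\E\|\pi_r'K^{(r)}_{r+1}\cdots K^{(r)}_n-\pi_n'\|\ge\E\Delta_{r,n}/15 .
\]
\end{lemma}

\begin{proof}
Any two atomless standard Borel probability spaces are isomorphic \citep[Theorem 17.41]{Ke}, so we may take $\nu$ to be uniform on $\X=(0,1)$. Write the state as $(\theta,u_1,\ldots,u_n)$. We give one construction with expected error at least $\E\Pi_{r,n}$, and another with expected error at least $\E(1\wedge A_{r,n})/14$. The better of the two proves the lemma.

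For the first, let $F_s$ be the distribution function of $\pi_s$, which is a bijection of $(0,1)$. At time $s$, overwrite $u_s$ by $F_s(\theta)$ and then redraw $\theta$ from $\pi_s$. This preserves $\pi_s'$. The statistic $(F_s^{-1}(u_s))_{r<s\le n}$ has law $\bigotimes_s\pi_{s-1}$ under the final law of the chain, and law $\bigotimes_s\pi_s$ under $\pi_n'$. The error is therefore at least $\Pi_{r,n}$.

The second construction keeps the missing mass where the target is expected to grow. Let $G_s=\{\theta:\bar\pi_s(\theta)>\pi_{s-1}(\theta)\}$. Starting from $q_r=1/2$, define recursively
\begin{gather*}
\psi_s(\theta)=q_{s-1}+q_{s-1}(1-q_{s-1})\{1_{G_s}(\theta)-\pi_{s-1}(G_s)\},\\
\Gamma_s=\{(\theta,u):u_1\le\psi_s(\theta)\},\qquad q_s=\pi_s'(\Gamma_s).
\end{gather*}
By induction $\psi_s$ and $q_s$ lie in $(0,1)$. The set $\Gamma_s$ is known at time $s-1$, and
\begin{equation}\label{eq:sub}
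\pi_{s-1}'(\Gamma_s)=q_{s-1},\qquad\E[q_s|\F_{s-1}]=q_{s-1}+q_{s-1}(1-q_{s-1})a_s .
\end{equation}
At a time $s$ with $r<s<n$, draw the new state from $\pi_s'(\cdot|\Gamma_{s+1})$ if the current state is in $\Gamma_s$, and from $\pi_s'(\cdot|\Gamma_{s+1}^c)$ otherwise. Both $\Gamma_s$ and $\Gamma_{s+1}$ have $\pi_s'$-measure $q_s$, so this preserves $\pi_s'$. At time $n$ use the identity kernel. The chain ends in $\Gamma_n$ with probability $1/2$, so its expected error is at least $\eta=\E|q_n-1/2|$.

By \eqref{eq:sub}, $q_s-1/2$ is a submartingale started at zero, and $\E\sum_sq_{s-1}(1-q_{s-1})a_s\le\eta$. Doob's inequalities for the maximum and the minimum give $\mathbb P(\max_s|q_s-1/2|\ge1/4)\le8\eta$. Outside this event, $q_s(1-q_s)\ge3/16$ for all $s$. Hence $\E(1\wedge A_{r,n})\le8\eta+16\eta/3\le14\eta$.
\end{proof}

\begin{lemma}\label{le:aux}
Assume (P). Let $\tilde\pi_t$ be the product of $\pi_t$ and the uniform law on a fixed cube, and let $\tilde W_n$ be the worst-case error for these targets with the same $\epsilon_t$. Then $W_n\ge\tilde W_n$.
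\end{lemma}

\begin{proof}
Identify both $(\X,\nu)$ and the cube with $\{0,1\}^{\mathbb N}$ under fair coin tossing. The Borel bijection
\[
\Psi_N(x)=\big((x_1,\ldots,x_N,x_{N+1},x_{N+3},\ldots),\ (x_{N+2},x_{N+4},\ldots)\big)
\]
carries $\nu$ to $\nu\otimes\nu$. Let $\pi_t^N$ be the image of $\pi_t$ under $\Psi_N$. Then $\|\pi_t^N-\tilde\pi_t\|\to0$ as $N\to\infty$ for every data sequence. Indeed, for a density that depends on finitely many coordinates the two measures are eventually equal, and such densities are dense in $L_1$ among all densities.

For positive densities $p$ and $q$, let $M_{p,q}$ be the maximal coupling kernel. It stays at $x$ with probability $1\wedge\{q(x)/p(x)\}$, and otherwise draws from the normalization of $(q-p)_+$. Thus $pM_{p,q}=q$. Let $\tilde Q_t$ be online for $\tilde\pi_t$ with $\delta(\tilde Q_t)\le\epsilon_t$, and let $\tilde\mu_t$ be the resulting laws. Then
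\[
Q_t^N=M_{\pi_t^N,\tilde\pi_t}\,\tilde Q_t\,M_{\tilde\pi_t,\pi_t^N}
\]
is online for $\pi_t^N$, and $\delta(Q_t^N)\le\epsilon_t$.

Each $\tilde Q_t$ preserves a measure equivalent to $\nu\otimes\nu$, so $\tilde\mu_t\ll\nu\otimes\nu$ by induction. The ratio $\pi_t^N/\tilde\pi_t$ tends to one in measure. By bounded convergence, both coupling kernels therefore satisfy $\|\mu M-\mu\|\to0$ for each fixed $\mu\ll\nu\otimes\nu$. Hence $\|\tilde\mu_{t-1}Q_t^N-\tilde\mu_t\|\to0$ for each $t$, and
\[
\E\|\pi_0^NQ_1^N\cdots Q_n^N-\pi_n^N\|\to\E\|\tilde\mu_n-\tilde\pi_n\| .
\]
Pulling the kernels back through $\Psi_N$ shows that the left side is at most $W_n$.
\end{proof}

\subsection{Error of sequential MCMC}

\subsubsection{Fixed parameter dimension}
The following theorem is our main result. It makes no assumption on how slowly the targets change.

\begin{theorem}\label{thm:main}
Suppose that the kernels satisfy two conditions:
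\begin{enumerate}
\item (Online kernels) $Q_t$ is $\F_t$-measurable and preserves $\pi_t$.
\item (Contraction) $\delta(Q_t)\le\epsilon_t$.
\end{enumerate}
Then $\E\|\mu_n-\pi_n\|\le1080\,B_n$, with $B_n$ as in \eqref{eq:B}, and for $1\le p<\infty$,
\begin{equation}\label{eq:Lp}
\big(\E\|\mu_n-\pi_n\|^p\big)^{1/p}\le C_p\sum_{r=0}^{n-1}(w_{r+1}-w_r)\|\Delta_{r,n}\|_{L_p}.
\end{equation}
Moreover, for every target process satisfying (P), every sequence $(\epsilon_t)$ and every $n$,
\begin{equation}\label{eq:two}
\tfrac1{15}B_n\le W_n\le1080\,B_n .
\end{equation}
\end{theorem}

\begin{proof}
For the upper bounds, invariance gives the telescoping identity
\[
\mu_n-\pi_n=\sum_{s=1}^n(\pi_{s-1}-\pi_s)Q_s\cdots Q_n .
\]
Terms with $w_s=0$ vanish. Group the others into the blocks $\{s:2^{-k-1}<w_s\le2^{-k}\}$, $k\ge0$. A nonempty block is an interval $i<s\le j$, and its terms add up to
\begin{equation}\label{eq:block}
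(\pi_iQ_{i+1}\cdots Q_{j-1}-\pi_j)Q_j\cdots Q_n .
\end{equation}
Apply Lemma \ref{le:up} on this window with the identity as last kernel, and use $\delta(Q_j\cdots Q_n)\le2^{-k}$. The expected norm of \eqref{eq:block} is then at most $270\cdot2^{-k}\E\Delta_{i,j}$.

For $0<x\le w_n$, let $r(x)$ be the index $r$ with $w_r<x\le w_{r+1}$. Then $B_n=\int_0^{w_n}\E\Delta_{r(x),n}\,dx$. If $x\le2^{-k-1}$, then $x<w_{i+1}$ and so $r(x)\le i$. Monotonicity of $\Delta$ gives
\[
2^{-k}\E\Delta_{i,j}\le4\int_{2^{-k-2}}^{2^{-k-1}}\E\Delta_{r(x),n}\,dx .
\]
Summing over the nonempty blocks yields the bound $1080B_n$. The same argument with Minkowski's inequality proves \eqref{eq:Lp}.

For the lower bound, Lemma \ref{le:aux} allows us to use states $(\theta,u,v)\in\X\times(0,1)^n\times(0,1)^n$. The coordinates $v$ will record the last time at which the chain was refreshed. Let $R_s(v)=\max\{j\le s:v_j>\epsilon_j\}$, with $\max\emptyset=0$. At time $s$, the kernel $\tilde Q_s$ draws a new uniform $v_s$ and then proceeds as follows.
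\begin{enumerate}
\item If $v_s>\epsilon_s$, it redraws all the other coordinates from $\tilde\pi_s$.
\item If $v_s\le\epsilon_s$, it keeps the other $v_j$ and moves $(\theta,u)$ by the kernel $K_s^{(r)}$ of Lemma \ref{le:low}, where $r=R_{s-1}(v)$.
\end{enumerate}
Under $\tilde\pi_s$, the pair $(\theta,u)$ is independent of $v$, and its law is preserved by every $K_s^{(r)}$. Thus $\tilde Q_s$ preserves $\tilde\pi_s$. With probability $1-\epsilon_s$ its output does not depend on its input, so $\delta(\tilde Q_s)\le\epsilon_s$.

Along the chain, $R_s$ is the last time up to $s$ at which the first case occurred. For $r<n$, the event $\{R_n=r\}$ has probability $w_{r+1}-w_r$ under both $\tilde\mu_n$ and $\tilde\pi_n$. Given this event, $(\theta,u)$ has law $\pi_r'K_{r+1}^{(r)}\cdots K_n^{(r)}$ under $\tilde\mu_n$ and law $\pi_n'$ under $\tilde\pi_n$. Therefore
\[
\E\|\tilde\mu_n-\tilde\pi_n\|\ge\sum_{r=0}^{n-1}(w_{r+1}-w_r)\,\E\|\pi_r'K_{r+1}^{(r)}\cdots K_n^{(r)}-\pi_n'\|\ge B_n/15 .\qedhere
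\]
\end{proof}

The upper bounds use only that $\delta(Q_s\cdots Q_n)\le w_s$ for some nondecreasing numbers $w_s\in[0,1]$. They therefore also cover chains that contract only over the course of many observations. Starting from a law other than $\pi_0$ adds at most $w_1$ to the error.

The theorem also shows when the earlier bound is sharp. Suppose that the targets are deterministic, or that every $\F_t$ contains the entire data sequence. Then $a_s=\alpha_s$, and $B_n$ has the same order as $\E L_n$. Thus \eqref{eq:YD} is the worst-case error of samplers that may look at future data. For online samplers we have the following criterion, which resembles the condition of \citet{Ka} for equivalence of product measures.

\begin{corollary}\label{cor:iff}
Assume (P) and $\sum_t(1-\epsilon_t)=\infty$. Then $\E\|\mu_n-\pi_n\|\to0$ for every online sequence with $\delta(Q_t)\le\epsilon_t$ if and only if
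\[
\sum_{r=0}^{n-1}(w_{r+1}-w_r)\,\E\Big[1\wedge\sum_{s=r+1}^n(h_s^2+a_s)\Big]\to0\qquad(n\to\infty).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:S} and Jensen's inequality, the condition is equivalent to $B_n\to0$, and hence to $W_n\to0$. This proves sufficiency.

If the condition fails, there is $\eta>0$ with $W_n>2\eta$ for infinitely many $n$. Put $n_0=0$, and choose $n_1<n_2<\cdots$ among these times so that $\prod_{n_{k-1}<t\le n_k}\epsilon_t<\eta$. For $n_{k-1}<t\le n_k$, use the kernels of a sampler whose expected error at time $n_k$ exceeds $2\eta$. Changing the kernels up to time $n_{k-1}$ alters that error by less than $\eta$. The spliced sampler thus has expected error greater than $\eta$ at every $n_k$.
\end{proof}

We next bound $h_t^2$ and $a_t$ in Bayesian models. Yang and Dunson verify $\alpha_t\to0$ through a Bernstein--von Mises theorem or differentiability of the likelihood. The next lemma needs neither, and the parameter may be infinite dimensional.

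\begin{lemma}\label{le:bayes}
Let $Y_1,Y_2,\ldots$ be independent with density $f_*$, and let $\F_t=\sigma(Y_1,\ldots,Y_t)$. Let $\pi_t$ be the posterior for any prior on a jointly measurable family of positive densities $f_\theta$. Put $\xi_t^2=\E\int H^2(f_\theta,f_*)\,d\pi_t$. Then $\E(h_t^2+a_t)\le22\xi_{t-1}^2$. Consequently, under conditions 1 and 2 of Theorem \ref{thm:main},
\[
\E\|\mu_n-\pi_n\|\le C\Big(\sum_{s=1}^nw_s\xi_{s-1}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Condition on $\F_{t-1}$. Let $R=\int H^2(f_\theta,f_*)\,d\pi_{t-1}$ and $\hat f=\int f_\theta\,d\pi_{t-1}$. Put $k=|\sqrt{f_*}-\sqrt{\hat f}|$, so that $\int k^2\le2R$ by convexity. Let $\pi^y$ be the posterior after observing $Y_t=y$. Let $h(y)$ and $\alpha(y)$ be its Hellinger and total variation distances from $\pi_{t-1}$. Bayes' formula and the triangle inequality give
\[
\int h^2\hat f=\int H^2(f_\theta,\hat f)\,d\pi_{t-1}\le4R .
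\]
Since $f_*\le2\hat f+2k^2$ and $h\le1$, it follows that $\int h^2f_*\le12R$.

Also $\int\pi^y\hat f(y)\,dy=\pi_{t-1}$, so $\bar\pi_t-\pi_{t-1}=\int(\pi^y-\pi_{t-1})(f_*-\hat f)(y)\,dy$. Using $\alpha\le1\wedge\sqrt2h$ and the Cauchy--Schwarz inequality,
\[
a_t\le\int\alpha\,\big(2k\hat f^{1/2}+k^2\big)\le2\sqrt{8R}\sqrt{2R}+2R=10R .
\]
Taking expectations proves the first claim. The second follows from \eqref{eq:sqrt}, with the prior as $\nu$.
\end{proof}

If $\epsilon_t=1-\gamma$ and $\xi_t$ changes little over $1/\gamma$ steps, the bound has order $\xi_n/\sqrt\gamma$. This is the posterior contraction rate times the square root of the mixing time.

When the data come from the prior predictive distribution, a direct argument gives a weaker kind of bound with a small constant. In that case $\bar\pi_s=\pi_{s-1}$, so
\[
\E K(\pi_s,\mu_{s-1})=I_s+\E K(\pi_{s-1},\mu_{s-1}),
\]
where $I_s=\E K(\pi_s,\pi_{s-1})$ is the information gained from $Y_s$. Combining this with $K(pQ,qQ)\le\delta(Q)K(p,q)$ \citep{DLM} gives $\E\|\mu_n-\pi_n\|^2\le\frac12\sum_sw_sI_s$.

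\subsubsection{Growing parameter dimension}
Now let $\theta^{(t)}=(\theta^{(t-1)},\eta_t)$, with product reference measures. Following Yang and Dunson, let $Q_t=J_tT_t^{m_t}$, where the jumping kernel $J_t$ appends $\eta_t$. Let $J_t^*$ append an exact draw from $\pi_t(\eta_t|\theta^{(t-1)})$, and let $\pi_t^-$ be the marginal of $\theta^{(t-1)}$ under $\pi_t$. Define $B_n$ by \eqref{eq:B}, now with
\[
\bar\pi_t=\E[\pi_t^-|\F_{t-1}],\qquad\Pi_{r,n}=\Big\|\bigotimes_{s=r+1}^n\pi_{s-1}-\bigotimes_{s=r+1}^n\pi_s^-\Big\| .
\]
The next result improves their Theorem 3.9 in the same way.

\begin{theorem}\label{thm:grow}
Suppose that the kernels satisfy three conditions:
\begin{enumerate}
\item (Online kernels) $J_t$, $T_t$ and $m_t$ are $\F_t$-measurable, and $\pi_tT_t=\pi_t$.
\item (Contraction) $\delta(T_t^{m_t})\le\epsilon_t$.
\item (Jumping error) $\sup_x\|J_t(x,\cdot)-J_t^*(x,\cdot)\|\le\iota_t$ for constants $\iota_t$.
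\end{enumerate}
Then $\E\|\mu_n-\pi_n\|\le1080\,B_n+\sum_{s=1}^nw_s\iota_s$.
\end{theorem}

\begin{proof}
Replacing $J_s$ by $J_s^*$ changes $\mu_n$ by at most $w_s\iota_s$, so we may assume $J_s=J_s^*$ for all $s$. Then $\pi_s^-Q_s=\pi_s$. By part 2 of Lemma \ref{le:pot}, the first line of \eqref{eq:step} holds with $\pi_s^-$ on the right. The rest of the proof of Lemma \ref{le:up} applies with $\pi_s^-=(1+D_s)\bar\pi_s$.

The block sum \eqref{eq:block} becomes $(\pi_iQ_{i+1}\cdots Q_{j-1}J_j^*-\pi_j)T_j^{m_j}Q_{j+1}\cdots Q_n$. Apply the lemma with $J_j^*$ as last kernel, and sum over blocks as before.
\end{proof}

\subsection{Replacing contraction by a spectral gap}
Local samplers on unbounded spaces often have a spectral gap although $\delta(Q_t)=1$. A square root bound holds for them too, with an extra term for the region where the target is unstable. For positive densities define
\[
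v_t(\theta)=\E[\pi_{t-1}(\theta)/\pi_t(\theta)\,|\,\F_{t-1}]-1 .
\]
This is a second-order quantity. In the setting of Lemma \ref{le:bayes} it equals $\int(f_*-f_\theta)(\hat f-f_\theta)/f_\theta$.

\begin{theorem}\label{thm:gap}
Let the targets have positive densities, let the kernels be online, and start the chain from $\pi_r$ at time $r$. Suppose that for $r<t\le n$:
\begin{enumerate}
\item (Spectral gap) For a constant $\gamma_t\in(0,1]$ and every probability density $p$,
\[
\int\frac{(pQ_t)^2}{\pi_t}\,d\nu-1\le(1-\gamma_t)\Big(\int\frac{p^2}{\pi_t}\,d\nu-1\Big).
\]
\item (Local stability) $\E\pi_{t-1}\{v_t>\kappa_t\}\le\tau_t$ for constants $\tau_t$ and $0\le\kappa_t\le\gamma_t/2$.
\end{enumerate}
Define $z_r=0$ and $z_t=(1-\gamma_t/2)z_{t-1}+\kappa_t$. Then $z_t\le1$ for all $t$, and
\[
\E\|\mu_n-\pi_n\|^2\le z_n+3\sum_{t=r+1}^n\sqrt{\tau_t}.
\]
\end{theorem}

\begin{proof}
The bound $z_t\le1$ follows by induction. Let $G_t=\{v_t\le\kappa_t\}$, which is known at time $t-1$. Kill the chain outside these sets by putting $\sigma_r=\pi_r$ and $\sigma_t=(\sigma_{t-1}1_{G_t})Q_t$. Then $\sigma_t\le\mu_t$. Let $N_t=\int\sigma_t^2/\pi_t\,d\nu$. Applying condition 1 after normalization, and using that the mass is at most one,
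\[
N_t\le\gamma_t+(1-\gamma_t)\int_{G_t}\sigma_{t-1}^2/\pi_t\,d\nu .
\]
Hence $\E N_t\le\gamma_t+(1-\gamma_t)(1+\kappa_t)\E N_{t-1}$. Since $(1-\gamma_t)(1+\kappa_t)\le1-\gamma_t/2$, induction gives $\E N_t\le1+z_t\le2$.

By the Cauchy--Schwarz inequality, the expected mass killed at time $t$ is at most $\sqrt{2\tau_t}$. Finally,
\[
\|\mu_n-\pi_n\|^2\le\Big\{\int(\pi_n-\sigma_n)_+\,d\nu\Big\}^2\le\int\frac{(\sigma_n-\pi_n)^2}{\pi_n}\,d\nu=N_n-1+2\{1-\sigma_n(\X)\},
\]
and the result follows on taking expectations.
\end{proof}

\section{Rates for the Gaussian location model}
Let $Y_0,Y_1,\ldots$ be independent $N(\theta_0,I_d)$ vectors, with their natural filtration. Under a flat prior, $\pi_t=N(\bar Y_t,I_d/(t+1))$, where $\bar Y_t$ is the mean of $Y_0,\ldots,Y_t$. The vectors $Z_t=\sqrt{t(t+1)}(\bar Y_t-\bar Y_{t-1})$ are independent and standard normal. Each $Z_t'=\sqrt t(\theta_0-\bar Y_{t-1})$ is also standard normal. In the coordinate $x=\sqrt t(\theta-\bar Y_{t-1})$, the measures $\pi_{t-1}$, $\pi_t$ and $\bar\pi_t$ are respectively
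\begin{equation}\label{eq:gauss}
N(0,I_d),\qquad N\Big(\frac{Z_t}{\sqrt{t+1}},\ \frac t{t+1}I_d\Big),\qquad N\Big(\frac{Z_t'}{t+1},\ \frac{t(t+2)}{(t+1)^2}I_d\Big).
\end{equation}

\begin{corollary}\label{cor:gauss}
Let $\epsilon_t=1-\gamma_t$, where $\gamma_t\in(0,1/2]$ is nonincreasing and $t\gamma_t$ is nondecreasing. Then for all $n$ and $d$,
\[
c\Big(1\wedge\sqrt{\frac d{n\gamma_n}}\Big)\le W_n\le C\Big(1\wedge\sqrt{\frac d{n\gamma_n}}\Big).
\]
The upper bound also holds for the $L_p$ norm of the error, with $C_p$ in place of $C$.
\end{corollary}

\begin{proof}
For $0\le\eta\le1/2$ we have $K\{N(z,(1-\eta)I_d),N(0,I_d)\}\le(|z|^2+d\eta^2)/2$. With \eqref{eq:gauss}, this gives $\|h_t^2+a_t\|_{L_p}\le C_pd/t$. By \eqref{eq:S},
\[
\|\Delta_{r,n}\|_{L_p}\le C_p\sqrt{d(n-r)/n},
\]
where for $r<n/2$ we use $\Delta_{r,n}\le2$. Also $\sum_r(w_{r+1}-w_r)(n-r)=\sum_sw_s\le1/\gamma_n$. The upper bounds follow from \eqref{eq:Lp} and Jensen's inequality.

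For the lower bound let $k=\lceil\frac12(n\wedge\gamma_n^{-1})\rceil$. For $n-k<s\le n$ we have $s\ge n/2$, so $\gamma_s\le2\gamma_n$ and $\epsilon_s\ge e^{-4\gamma_n}$. As $k\gamma_n\le1$,
\begin{equation}\label{eq:last}
B_n\ge w_{n-k+1}\E\Delta_{n-k,n}\ge e^{-4}\E\Delta_{n-k,n}.
\end{equation}
In the coordinates \eqref{eq:gauss}, the two products in $\Pi_{n-k,n}$ are $N(0,I_{dk})$ and a Gaussian with mean $z=(Z_s/\sqrt{s+1})_{n-k<s\le n}$. Testing on the half-space $\{x:\langle x-z,z\rangle\ge0\}$ gives $\Pi_{n-k,n}\ge c(1\wedge|z|)$. Now $(n+1)|z|^2$ is at least a $\chi^2_{dk}$ variable, which exceeds $dk/2$ with probability at least $c$. Hence $\E\Pi_{n-k,n}\ge c(1\wedge\sqrt{dk/n})$, and \eqref{eq:two} completes the proof.
\end{proof}

To compare with the earlier bound, fix $d$ and take $\gamma_t=t^{-\beta}/2$ with $0\le\beta\le1$. The half-space argument for a single factor gives $\alpha_s\ge c(1\wedge|Z_s|/\sqrt{s+1})$. With $k$ as in the proof, concavity gives
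\[
\E\Big(1\wedge\sum_{s=n-k+1}^n\alpha_s\Big)\ge\frac1k\sum_{s=n-k+1}^n\E(1\wedge k\alpha_s)\ge c(1\wedge n^{\beta-1/2}).
\]
Arguing as in \eqref{eq:last}, we obtain
\[
\E L_n\ge c(1\wedge n^{\beta-1/2}),\qquad\text{whereas}\qquad W_n\asymp n^{(\beta-1)/2}.
\]
The improvement is polynomial for $0<\beta<1$. For $1/2\le\beta<1$ the earlier bound does not tend to zero, although every online sampler with these contraction rates converges. By the $L_p$ bounds and the Borel--Cantelli lemma, it does so almost surely. At $\beta=1$ convergence can fail, by Corollary \ref{cor:iff}.

We finish with a practical kernel. Let $Q_t$ be one step of lazy random walk Metropolis with proposal covariance $I_d/\{d(t+1)\}$. For an $m$-strongly convex and $L$-smooth potential, proposals with covariance $I_d/(Ld)$ give a spectral gap of at least $cm/(Ld)$ \citep[Theorem 1]{ALPW}. The lazy kernel is reversible and positive, so condition 1 of Theorem \ref{thm:gap} holds with $\gamma_t=\gamma=c/d$. A Gaussian integration gives
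\[
\log\{1+v_t(\theta)\}=\frac{\langle x-Z_t',x\rangle}t+\frac{|x-Z_t'|^2}{2t^2}\le\frac{3(|x|^2+|Z_t'|^2)}t .
\]
When $\theta\sim\pi_{t-1}$, the sum $|x|^2+|Z_t'|^2$ is $\chi^2_{2d}$. With $\ell=d+\log n$, it exceeds $16\ell$ with probability at most $2^de^{-4\ell}\le n^{-4}$. If $r\ge192\ell/\gamma$, condition 2 therefore holds with $\kappa_t=96\ell/t$ and $\tau_t=n^{-4}$. Splitting the recursion at time $r\vee\lfloor n/2\rfloor$ gives $z_n\le e^{-\gamma n/4}+384\ell/(\gamma n)$. Thus a chain started from $\pi_r$ with $Cd(d+\log n)\le r<n$, and given one Metropolis step per observation, satisfies
\[
\E\|\mu_n-\pi_n\|\le C\sqrt{d(d+\log n)/n}.
\]
The error is small once $n$ is a large multiple of $d^2$. A bound of order $\alpha_n/\gamma$ would require $n$ of order $d^3$.

\section{Discussion}
Theorem \ref{thm:main} determines, up to universal constants, what contraction rates imply about the expected error of SMCMC for a given target process. The gain over the earlier bound arises when the chain takes many observations to forget its state. If $\epsilon_t\le\epsilon<1$ for all $t$, then $\Delta_{r,n}\ge\alpha_{r+1}$ gives $B_n\ge(1-\epsilon)\E L_n$, so the earlier bound already has the right order.

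Several questions remain. First, we have not tried to optimize the constants. Second, the kernels in the lower bound are artificial and need not be reversible, so a particular Gibbs or Metropolis sampler may do better. Third, Theorem \ref{thm:gap} has no matching lower bound, and its last term does not decay with time. Finally, our results allow $m_t$ to depend on the data but not on the simulated states. The rule of Yang and Dunson, which selects $m_t$ from the autocorrelations of the running ensemble, needs a separate analysis.

\end{document}
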